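\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{assumption}[theorem]{\sffamily Assumption}
\newtheorem{remark}[theorem]{\sffamily Remark}
\newtheorem{definition}[theorem]{\sffamily Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathcal R}
\newcommand{\cost}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbf B_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathsf m}
\newcommand{\DP}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Worst-Case Rate of Stochastic Gradient Descent with Varying Sampling for Linear Inverse Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
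\maketitle

\begin{abstract}
We determine how far uniform sampling can be relaxed in stochastic gradient descent (SGD) for linear inverse problems in $p$-convex Banach spaces. The sampling distribution may vary, also adaptively, provided each of the $N\ge3$ blocks keeps probability at least $\eps_k$ at step $k$. Under the benchmark source condition, and for all infinite-dimensional solution and data spaces, we show that the worst-case error is of order $\exp(-\Theta(\Sigma_k))$, where $\Sigma_k$ is an explicit weighted sum of the numbers $\eps_j^{1/p}$. In particular, a constant lower bound $\eps$ only guarantees the rate $\delta^{\Theta(\eps^{1/p})}$ in the noise level $\delta$. Thus the optimal rate known for uniform sampling is lost, even for least squares in Hilbert spaces. In Hilbert spaces and in $L^r(0,1)$, convergence is guaranteed if and only if $\Sigma_k\to\infty$. For the usual step-sizes, the critical probability is $(\log k)^{-p}$.
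\end{abstract}

\section{Introduction}

We are concerned with consistent systems of linear equations
\begin{equation}\label{eq:inv}
A_ix=y_i,\qquad i\in[N]=\{1,\dots,N\},
\end{equation}
with bounded operators $A_i:\X\to\Y$ between real Banach spaces. The available data $y_i^\delta$ satisfy $\|y_i^\delta-y_i\|\le\delta$, and the goal is the minimum norm solution $x^\dagger$. When $\X$ is smooth and $p$-convex, stochastic gradient descent (SGD) reads
\begin{equation}\label{eq:sgd}
\J_p^\X(x_k)=\J_p^\X(x_{k-1})-\mu_kA_{i_k}^*\jmath_p^\Y(A_{i_k}x_{k-1}-y_{i_k}^\delta),\qquad k=1,2,\dots,
\end{equation}
where $\J_p^\X$ and $\jmath_p^\Y$ are duality maps, $\mu_k$ is the step-size and $i_k$ is a random index.

Jin and Kereta \cite{JK} analysed \eqref{eq:sgd} for independent, uniformly distributed indices. They proved convergence almost surely and in expectation for exact data, and the regularising property for uniformly smooth $\X$ and $\Y$. For Hilbert data spaces and strongly convex penalties, Jin, Lu and Zhang \cite{JLZ} obtained the optimal rate $O(\delta)$ for the mean squared error under a benchmark source condition. Nonlinear problems are treated in \cite{GFHF}, again with uniform sampling, and a damped method for non-reflexive data spaces in \cite{BMG}.

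Other sampling distributions are often preferred. They may be fixed in advance \cite{SV,NSW} or updated as the iteration proceeds \cite{GMMN}. A common safeguard is to mix in the uniform distribution, which ensures
\begin{equation}\label{eq:floor}
\PP(i_k=i\mid\mathcal F_{k-1})\ge\eps_k\quad\text{for all }i\in[N],
\end{equation}
where $\mathcal F_{k-1}$ is the history before step $k$. We call $(\eps_k)$ the \emph{floor}. In finite dimensions, $\sum_k\mu_k\eps_k=\infty$ suffices for convergence. One might therefore expect that a constant floor only changes the constants in the error bounds for uniform sampling.

In this work we show that this is false for ill-posed problems, and we identify the quantity that governs the error. It is
\begin{equation}\label{eq:Sigma}
\Sigma_k=\sum_{j=1}^k\frac{\mu_j\,\eps_j^{1/p}}{1+t_j},\qquad\text{with } t_j=\mu_1+\dots+\mu_j .
\end{equation}
Our main result, Theorem \ref{thm:main}, states that under the benchmark source condition the worst-case expected Bregman distance lies between $ce^{-C\Sigma_k}$ and $Ce^{-c\Sigma_k}$. This holds for every $N\ge3$, every non-increasing floor and all infinite-dimensional $\X$ and $\Y$. For a constant floor $\eps$, the best rate attainable by \emph{a priori} stopping is $\delta^{\Theta(\eps^{1/p})}$, cf.\ Theorem \ref{thm:noise}. If $\Sigma_k\to\infty$, then SGD converges and is regularising. If $\Sigma_k$ is bounded, it can stall in Hilbert and Lebesgue spaces, although each block alone determines the solution, cf.\ Theorem \ref{thm:div}. The lower bound meets two main difficulties.
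\begin{enumerate}
\item Three fixed blocks have to imitate a continuously rotating equation. The blocks that are drawn only because of the floor must do no more than a constant multiple of the unavoidable damage, however fine the rotation is.
\item The iterate has to be followed while its norm decays by many orders of magnitude, so that early errors must not accumulate.
\end{enumerate}

Two lines of earlier work are closest to our arguments. Paszkiewicz \cite{P} and Kopeck\'a and M\"uller \cite{KM} constructed divergent products of finitely many orthogonal projections. From them we take the ideas of moving a vector along quarter circles through an orthonormal sequence, and of using separated scales to let a few operators imitate many. Their orders are deterministic and are not subject to a floor; see \cite{Sakai,Thimm} for orders that force convergence. Secondly, $\eps_k^{1/p}$ turns out to act like the weakness parameter of the weak greedy algorithm. Our upper bound adapts the pairing argument of Jones \cite{Jones} and Temlyakov \cite{T}, and Livshitz and Temlyakov \cite{LT1,LT2} proved lower bounds of the same shape for that algorithm. There the adversary chooses among infinitely many directions at each step, whereas here it can only bias a draw among three blocks.

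Section \ref{sec:prelim} collects the facts on Banach spaces that we use. Section \ref{sec:exact} contains the upper bound, the example and the lower bounds, and Section \ref{sec:reg} deals with noisy data. One technical proof is deferred to the appendix. We write $p^*=p/(p-1)$, and $a\asymp b$ if $ca\le b\le Ca$. The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $N$ and the numbers $L$, $C_p$, $G_{p^*}$ introduced below, and never on the step-sizes or the floor.

\section{Preliminaries on Banach spaces}\label{sec:prelim}

\subsection{Duality map}

For a Banach space $\mathcal Z$ and $s>1$, the duality map is
\[
\J_s^{\mathcal Z}(z)=\{z^*\in\mathcal Z^*:\DP{z^*}{z}=\|z\|^s,\ \|z^*\|=\|z\|^{s-1}\},
\]
and $\jmath_s^{\mathcal Z}$ denotes a fixed selection. In a Hilbert space it equals $\|z\|^{s-2}z$. A space $\X$ is $p$-convex if its modulus of convexity is bounded below by a positive multiple of $\tau^p$. If $\X$ is $p$-convex and smooth, then $p\ge2$, $\X$ is reflexive, and $\J_p^\X$ is single valued with inverse $\J_{p^*}^{\X^*}$ \cite[Chapter 2]{SKHK}. Duality maps are almost Euclidean on almost Euclidean subspaces.

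\begin{lemma}\label{lem:embed}
Let $\HH$ be a Hilbert space, $0\le\eta<1$, and let the linear map $U:\HH\to\mathcal Z$ satisfy
\begin{equation}\label{eq:embed}
(1-\eta)\|h\|\le\|Uh\|\le\|h\|\quad\text{for all }h\in\HH.
\end{equation}
Then $\big\|U^*z^*-\|h\|^{s-2}h\big\|\le\sqrt{2s\eta}\,\|h\|^{s-1}$ for every $z^*\in\J_s^{\mathcal Z}(Uh)$.
\end{lemma}
\begin{proof}
By homogeneity let $\|h\|=1$. Then $\|U^*z^*\|\le1$ and $\DP{U^*z^*}{h}\ge(1-\eta)^s\ge1-s\eta$. Now expand the square.
\end{proof}

By Dvoretzky's theorem \cite{D}, such a map $U$ exists for every $\eta>0$ if $\dim\HH<\infty=\dim\mathcal Z$. For $\mathcal Z=L^r(0,1)$, $1\le r<\infty$, independent Gaussian variables give such a map with $\HH=\ell^2$ and $\eta=0$.

\subsection{Bregman distance}

Errors are measured by $\B(z,w)=\frac1{p^*}\|z\|^p+\frac1p\|w\|^p-\DP{\J_p^\X(z)}{w}$.

\begin{lemma}[{\cite[Theorem 2.60]{SKHK}, \cite[Lemma 3.6]{JK}}]\label{lem:breg}
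Let $\X$ be $p$-convex and smooth. There are $C_p,G_{p^*}>0$ such that for all $z,w\in\X$
\begin{equation}\label{eq:breg}
p^{-1}C_p\|z-w\|^p\le\B(z,w)\le\DP{\J_p^\X(z)-\J_p^\X(w)}{z-w},
\end{equation}
and, whenever $\J_p^\X(z')=\J_p^\X(z)-g$,
\begin{equation}\label{eq:desc0}
\B(z',w)\le\B(z,w)-\DP{g}{z-w}+\frac{G_{p^*}}{p^*}\|g\|^{p^*}.
\end{equation}
\end{lemma}

\section{Convergence analysis}\label{sec:exact}

The following assumption is in force from now on.

\begin{assumption}\label{ass}
The space $\X$ is $p$-convex and smooth, and $\Y$ is any Banach space. The step-sizes satisfy $0<\mu_k\le1$ and $t_k\to\infty$. The operators satisfy $\|A_i\|\le L$, where $L>0$ is fixed and $\vartheta:=1-G_{p^*}L^{p^*}/p^*>0$. The indices satisfy \eqref{eq:floor} with deterministic numbers $1/N\ge\eps_1\ge\eps_2\ge\dots\ge0$.
\end{assumption}

Up to rescaling, $\vartheta>0$ is the step-size bound of \cite[Theorem 4.3]{JK}, and $\eps_k=1/N$ is uniform sampling.

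\begin{definition}[Worst-case error]
We denote by $\R_k(\delta)$ the supremum of $\E[\B(x_k,x^\dagger)]$ over all systems \eqref{eq:inv} and samplings allowed by Assumption \ref{ass}, all data with noise level $\delta$, and all $x_0$ that satisfy the source condition
\begin{equation}\label{eq:source}
\J_p^\X(x_0)-\J_p^\X(x^\dagger)=\sum_{i=1}^NA_i^*w_i,\qquad\sum_{i=1}^N\|w_i\|\le1 .
\end{equation}
\end{definition}

It is convenient to use $t$ as the time variable. Let $t_0=0$, $\eps(t)=\eps_k$ for $t\in[t_{k-1},t_k)$, and $q_n=\eps(2^n)^{1/p}$. Since $\Sigma_k\asymp\int_0^{t_k}\eps(t)^{1/p}(1+t)^{-1}dt$ and $\eps(t)$ is non-increasing, we have
\begin{equation}\label{eq:dyadic}
c\Sigma_k-C\le\sum_{1\le n\le\log_2t_k}q_n\le C\Sigma_k .
\end{equation}

\subsection{An upper bound}

We allow for noise here, so that the same estimate serves in Section \ref{sec:reg}.

\begin{theorem}\label{thm:upper}
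Let $\J_p^\X(x_0)-\J_p^\X(x^\dagger)=\sum_iA_i^*w_i+h$ with $h\in\X^*$, and let $W=\sum_i\|w_i\|$. Then for all $k\ge1$ and $\delta\ge0$
\[
\E[\B(x_k,x^\dagger)]\le C\big(W^{p^*}e^{-c\Sigma_k}+\|h\|^{p^*}+\delta^pt_k\big).
\]
\end{theorem}
\begin{proof}
Let $\Delta_k=\B(x_k,x^\dagger)$, $r_k=\|A_{i_k}x_{k-1}-y^\delta_{i_k}\|$ and $R_k=\max_i\|A_ix_{k-1}-y_i\|$. By \eqref{eq:desc0} and Young's inequality,
\begin{equation}\label{eq:desc}
\Delta_k\le\Delta_{k-1}-\vartheta\mu_kr_k^p+\mu_k\delta r_k^{p-1}\le\Delta_{k-1}-\tfrac\vartheta2\mu_kr_k^p+C\mu_k\delta^p .
\end{equation}
For $n\ge1$ let $\bar k_n=\max\{k:t_k\le2^n\}$, let $\bar k_0=0$, and let $I_n=\{\bar k_{n-1}+1,\dots,\bar k_n\}$. Then $2^{n-2}\le\sum_{k\in I_n}\mu_k\le2^n$. Define
\[
D_n=\E\Delta_{\bar k_n},\quad d_n=\E\sum_{k\in I_n}\mu_kr_k^p,\quad\Lambda_n=W+\sum_{k\le\bar k_n}\mu_kr_k^{p-1},\quad Z_n=\E(2^{-n/p}\Lambda_n)^{p^*}.
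\]
With $\varrho=2^{-1/p}$, H\"older's inequality gives $2^{-n/p}\Lambda_n\le\varrho\,2^{-(n-1)/p}\Lambda_{n-1}+(\sum_{I_n}\mu_kr_k^p)^{1/p^*}$. Convexity and \eqref{eq:desc} then yield
\begin{equation}\label{eq:ZD}
Z_n\le\varrho Z_{n-1}+(1-\varrho)^{1-p^*}d_n,\qquad D_n\le D_{n-1}-\tfrac\vartheta2d_n+C2^n\delta^p .
\end{equation}

Let $k\in I_n$. Inserting the updates \eqref{eq:sgd} into the right-hand side of \eqref{eq:breg} gives
\[
\Delta_{k-1}\le\Lambda_nR_k+\|h\|\,\|x_{k-1}-x^\dagger\|\le\Lambda_nR_k+\tfrac12\Delta_{k-1}+C\|h\|^{p^*}.
\]
Hence $\Delta_{\bar k_n}\le2\Lambda_nR_k+C_0\|h\|^{p^*}+C2^n\delta^p$ for a constant $C_0$. Since $q_n^p\le\eps_k$, Young's inequality and \eqref{eq:floor} give
\[
q_n\Lambda_nR_k\le(2^{-n/p}\Lambda_n)^{p^*}+2^n\eps_kR_k^p,\qquad\eps_kR_k^p\le C\big(\E[r_k^p\mid\mathcal F_{k-1}]+\delta^p\big).
\]
We take expectations and average over $k\in I_n$ with the weights $\mu_k$, and obtain
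\begin{equation}\label{eq:qD}
q_n\big(D_n-C_0\|h\|^{p^*}\big)\le C(Z_n+d_n+2^n\delta^p).
\end{equation}
Let $\Psi_n=D_n-C_0\|h\|^{p^*}+\frac\vartheta4(1-\varrho)^{p^*-1}Z_n$. By \eqref{eq:ZD} and \eqref{eq:qD},
\[
\Psi_{n-1}-\Psi_n\ge c(d_n+Z_{n-1})-C2^n\delta^p\ge cq_n\Psi_n-C2^n\delta^p .
\]
Moreover, $\Psi_0\le C(W^{p^*}+\|h\|^{p^*})$ by \eqref{eq:breg}. Therefore
\[
\Psi_n\le C(W^{p^*}+\|h\|^{p^*})\prod_{m=1}^n(1+cq_m)^{-1}+C2^n\delta^p.
\]
If $t_k\ge2$, we take $n=\lfloor\log_2t_k\rfloor$ and conclude by \eqref{eq:dyadic} and \eqref{eq:desc}. If $t_k<2$, then \eqref{eq:desc} suffices.
\end{proof}

\subsection{A slowly converging example in Hilbert spaces}\label{sec:example}

In this subsection $N\ge3$, the data are $y_i^\delta=y_i=0$, and both spaces are Hilbert spaces, with duality maps of power $p\ge2$. We first replace the floor by the more regular sequence
\[
\omega_n=n^{-2}\Big(1+\sum_{m=1}^nmq_m\Big).
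\]
Since $(q_n)$ is non-increasing, we have for $1\le j\le n$
\begin{equation}\label{eq:omega}
\omega_n\ge\max\{n^{-2},q_n/2\},\qquad(j/n)^2\omega_j\le\omega_n\le3\omega_j,\qquad\sum_{m\le n}\omega_m\le2+2\sum_{m\le n}q_m .
\end{equation}
We fix an integer $n_0\ge n_*$ with $\omega_{n_0}\le\omega_*$, assuming that one exists. Here $n_*$ is a sufficiently large and $\omega_*$ a sufficiently small constant. The constants $c,C$ in this subsection do not depend on $n_0$, $n_*$ or $\omega_*$.

The example consists of \emph{stages} $n\ge n_0$. Stage $n$ turns the iterate from a unit vector $e_n$ to an orthogonal one $e_{n+1}$ in time of order $2^n$, by imposing one slowly rotating equation. This equation is split into a chain, with one link for each base-four digit of its coefficients, as in a digital-to-analogue converter. Each possible link, called a gate, is split again among three blocks. Its three parts act together only if the blocks alternate fast enough on two time scales, and this lets the sampling select one gate at a time.

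\paragraph{Gates.} Let
\[
S_n=\lceil n^{1/5}\rceil,\qquad\kappa_n=2^{-S_n},\qquad\nu_n=\lceil n^{3/4}\rceil,\qquad\sigma_n=(2^{-n}\omega_n^{1-p})^{1/p}.
\]
A \emph{gate} of stage $n$ is a triple $g=(n,s,b)$ with $1\le s\le S_n$ and $b\in\{\pm1,\pm3\}^2$. Going through the stages in increasing order, we give each gate an integer $\chi_g\in[\nu_n,2\nu_n]$ at distance at least $9S_n$ from those already given to gates of stages $\ge n-2S_n$. This is possible since only $O(S_n^3)=o(\nu_n)$ values are excluded. Put
\[
\tau_g=2^{n-5\nu_n+\chi_g}\in[2^{n-4\nu_n},2^{n-3\nu_n}],\qquad\tau_g'=2^{n-\chi_g}\in[2^{n-2\nu_n},2^{n-\nu_n}].
\]
If $|j-n|\le S_n$, then $|S_j-S_n|\le1$ and $|\nu_j-\nu_n|\le1$. Thus distinct gates $g$ of stage $j$ and $\bar g$ of stage $n$ satisfy, according to the sign of $\chi_{\bar g}-\chi_g$,
\begin{equation}\label{eq:sep}
\tau_{\bar g}\ge\kappa_n^{-6}\tau_g\qquad\text{or}\qquad\tau'_{\bar g}\ge\kappa_n^{-6}\tau'_g .
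\end{equation}

\paragraph{The space.} There are \emph{main} coordinates $u_n$, $n\ge n_0$. The \emph{auxiliary} coordinates of stage $n$ are $\zeta_{n,s}$ for $1\le s<S_n$, and $\alpha_g$, $\beta_g$ for each gate $g$ of that stage. Their \emph{periods} $\theta_a$ are $2^n\kappa_n^8$, $\tau_g$ and $\tau_g'$, respectively. A main coordinate has weight $\m_a=1$, and an auxiliary coordinate $a$ of stage $n$ has weight
\[
\m_a=2^{-n}\kappa_n^{-3}\theta_a\in[2^{-4\nu_n},\kappa_n^5].
\]
Let $\HH$ be the sequence space with inner product $\sum_a\m_az_az'_a$, and let $e_n$ be the unit vector of the coordinate $u_n$.

\paragraph{The operators.} In stage $n$ let $c_s=2^s$ for $s<S_n$ and $c_{S_n}=2^{S_n-1}$, so that $\sum_s1/c_s=1$. Let $\zeta_{n,0}=\zeta_{n,S_n}=0$. For $g=(n,s,b)$ define the linear forms
\begin{gather*}
\ell_g=c_s\big(\zeta_{n,s}-\zeta_{n,s-1}+4^{-s}\,b\cdot(u_n,u_{n+1})\big),\\
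f_{1,g}=\ell_g-\alpha_g,\qquad f_{2,g}=\alpha_g-\beta_g,\qquad f_{3,g}=\beta_g .
\end{gather*}
For $i=1,2,3$, the rows of stage $n$ of the operator $A_i:\HH\to\ell^2$ are
\[
\sigma_nf_{i,g},\qquad\sigma_n\omega_nu_n,\qquad\sigma_n\kappa_nz_a,
\]
where $g$ runs over the gates and $a$ over the auxiliary coordinates of stage $n$. We put $A_i=A_3$ for $i>3$. The last two kinds of rows are called \emph{damping rows}. They form a diagonal operator $\Gamma$ with $\|\Gamma z\|\le\|A_iz\|$ for all $i$, so each $A_i$ is injective. Stage $n$ has $O(S_n)$ rows of norm at most $C\sigma_n\kappa_n^{-1}2^{2\nu_n}\le2^{-n/p+o(n)}$, uniformly in the floor. Hence each $A_i$ is compact, and $\|A_i\|\le\min\{L,1/2\}$.

\paragraph{The sampling.} We define a preferred block $\iota(t)\in\{1,2,3\}$. Outside the intervals $T_n=[2^n,3\cdot2^{n-1})$, $n\ge n_0$, it is $3$. On $T_n$ let
\[
\gamma(t)=(\cos\varphi,\sin\varphi),\qquad\gamma^\perp(t)=(-\sin\varphi,\cos\varphi),\qquad\varphi=\pi(2^{-n}t-1)\in[0,\pi/2).
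\]
Divide $T_n$ into \emph{segments} of length $2^n\kappa_n^2$. For a segment with left endpoint $t'$, choose digits $b_s\in\{\pm1,\pm3\}^2$ successively so that
\begin{equation}\label{eq:digits}
\Big|\gamma^\perp(t')-\sum_{s'\le s}4^{-s'}b_{s'}\Big|_\infty\le4^{-s},\qquad1\le s\le S_n .
\end{equation}
Divide the segment into \emph{cycles} of length $2^n\kappa_n^8$, and each cycle into $S_n$ \emph{slots} of relative lengths $1/c_s$. In slot $s$ the \emph{current gate} is $g=(n,s,b_s)$. Divide this slot into intervals of length $\tau'_g$. On the first half of each, $\iota$ alternates between $1$ and $2$, staying for time $\tau_g/2$ at each value. On the second half, $\iota=3$. All lengths are powers of two, so these divisions are exact.

Let $\varpi_k(i)$ be the fraction of $[t_{k-1},t_k)$ on which $\iota=i$. The indices are drawn independently, with $\PP(i_k=i)=\eps_k+(1-N\eps_k)\varpi_k(i)$. Then \eqref{eq:floor} holds, and
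\begin{equation}\label{eq:prob}
\varpi_k(i)/N\le\PP(i_k=i)\le\eps_k+\varpi_k(i).
\end{equation}

We start from $x_0=e_{n_0}$. In terms of $\xi_k=\|x_k\|^{p-2}x_k$, the iteration \eqref{eq:sgd} becomes
\begin{equation}\label{eq:hilbert}
\xi_k=\xi_{k-1}-\mu_k\rho_k^{p-2}A_{i_k}^*A_{i_k}\xi_{k-1},\qquad\rho_k=\|A_{i_k}\xi_{k-1}\|/\|\xi_{k-1}\| .
\end{equation}
Since $\|A_i\|\le1/2$, we have $\xi_k\ne0$ and $\|\xi_k\|^2\le(1-\mu_k\rho_k^p)\|\xi_{k-1}\|^2$. Thus
\begin{equation}\label{eq:diss}
\mu_k\rho_k^p\|\xi_{k-1}\|\le2(\|\xi_{k-1}\|-\|\xi_k\|).
\end{equation}
Instead of solving \eqref{eq:hilbert}, we pair $\xi_k$ with rapidly oscillating deterministic curves, in the spirit of the test functions of homogenisation theory. A \emph{test curve} is an absolutely continuous function $v$ from an interval to $\HH$ with $\dot v(t)=A_{\iota(t)}^*\lambda(t)$ for some measurable $\lambda$. Its \emph{cost} is
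\[
\int\Big(\|A_{\iota(t)}v(t)\|^p+\eps(t)\sum_{i=1}^N\|A_iv(t)\|^p+\|\lambda(t)\|^{p^*}\Big)dt .
\]

\begin{lemma}\label{lem:test}
Let $v$ be a test curve on $[t_{k'},t_{k''}]$ with cost at most $\cost\le1$. Let $M=\E\|\xi_{k'}\|$ and $d=M-\E\|\xi_{k''}\|$. Then
\[
\E\big|\DP{\xi_{k''}}{v(t_{k''})}-\DP{\xi_{k'}}{v(t_{k'})}\big|\le C\big(d^{1/p^*}(M\cost)^{1/p}+d^{1/p}(M\cost)^{1/p^*}\big).
\]
The right-hand side is at most $\frac14d+CM\cost$, and also at most $CM\cost^{1/p}$.
\end{lemma}
\begin{proof}
Write $v_k=v(t_k)$ and $\hat\xi_k=\xi_k/\|\xi_k\|$, and let $\int_k$ denote integration over $[t_{k-1},t_k)$. By \eqref{eq:hilbert},
\begin{equation}\label{eq:incr}
|\DP{\xi_k}{v_k}-\DP{\xi_{k-1}}{v_{k-1}}|\le\|\xi_{k-1}\|\int_k\Big(\rho_k^{p-1}\|A_{i_k}v_k\|+\|A_{\iota}\hat\xi_{k-1}\|\,\|\lambda\|\Big)dt .
\end{equation}
Let $\cost_k$ be the cost on this interval. For $t$ in the interval, $\|v_k-v(t)\|^p\le(\int_k\|\lambda\|^{p^*})^{p/p^*}\le\cost_k$, because $\mu_k\le1$, $\cost_k\le1$ and $p\ge p^*$. Hence \eqref{eq:prob} gives
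\[
\E[\mu_k\|A_{i_k}v_k\|^p\mid\mathcal F_{k-1}]\le C\cost_k,\qquad\int_k\|A_\iota\hat\xi_{k-1}\|^pdt\le N\,\E[\mu_k\rho_k^p\mid\mathcal F_{k-1}].
\]
Consider the measure $\|\xi_{k-1}\|\,dt\,d\PP$, for $k'<k\le k''$. By the last display and \eqref{eq:diss}, the integrals of $\rho_k^p$ and $\|A_\iota\hat\xi_{k-1}\|^p$ are at most $Cd$. Those of $\|A_{i_k}v_k\|^p$ and $\|\lambda\|^{p^*}$ are at most $CM\cost$. Summing \eqref{eq:incr} and applying H\"older's inequality proves the estimate. The last two claims follow from Young's inequality and from $d\le M$.
\end{proof}

The next lemma expresses that stage $n$ carries $e_n$ to $e_{n+1}$ and leaves the other nearby main coordinates in place. It is proved in the appendix.

\begin{lemma}\label{lem:curves}
Let $n,j\ge n_0$, $|j-n|<S_n$ and $j\ne n+1$. Put $j'=n+1$ if $j=n$, and $j'=j$ otherwise. There is a test curve on $[\frac782^n,2^{n+1}]$ with cost at most $C\omega_n2^{n-j}$ that equals $e_j$ on $[\frac782^n,2^n]$ and $e_{j'}$ on $[\frac782^{n+1},2^{n+1}]$.
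\end{lemma}

For $n\ge n_0$, let $k_n$ minimise $\E[\rho_{k+1}^p\|\xi_k\|]$ among the indices $k$ with $t_k\in[\frac782^n,2^n]$, and put
\[
M_n=\E\|\xi_{k_n}\|,\qquad\Phi_n=\DP{\xi_{k_n}}{e_n}.
\]
We also put $k_{n_0-1}=0$ and $M_{n_0-1}=\Phi_{n_0-1}=1$. By \eqref{eq:diss}, the minimum is at most $C2^{-n}(M_{n-1}-M_{n+1})$. Since $\|\Gamma\xi_k\|\le\rho_{k+1}\|\xi_k\|$, H\"older's inequality gives
\begin{equation}\label{eq:good}
\E\|\Gamma\xi_{k_n}\|\le C2^{-n/p}(M_{n-1}-M_{n+1})^{1/p}M_n^{1/p^*}.
\end{equation}
By Lemmas \ref{lem:test} and \ref{lem:curves} with $j=n$, there is a constant $C_1$ such that
\begin{equation}\label{eq:wave}
\E|\Phi_{n+1}-\Phi_n|\le\tfrac14(M_n-M_{n+1})+C_1\omega_nM_n .
\end{equation}
This also holds for $n=n_0-1$. Indeed, splitting the integral at $2^{\lceil n_0/2\rceil}$ and using \eqref{eq:omega} gives $\int_0^{2^{n_0}}\eps(t)dt\le C2^{n_0}\omega_{n_0}^p$. Moreover, $\|A_3e_{n_0}\|=\sigma_{n_0}\omega_{n_0}$ and $\|A_ie_{n_0}\|\le C\sigma_{n_0}$. So the constant curve $e_{n_0}$ on $[0,2^{n_0}]$ has cost at most $C\omega_{n_0}$.

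Next we show that the iterate cannot run far ahead. Let $Q_j$ be the orthogonal projection onto the coordinates $u_{j'}$ with $j'>j$ and the auxiliary coordinates of all stages $\ge j$.

\begin{lemma}\label{lem:tail}
For $j,n\ge n_0$ we have $\E\|Q_j\xi_{k_n}\|\le C\sigma_j\sum_{m=n_0-1}^{n-1}2^{m/p}M_m$.
\end{lemma}
\begin{proof}
Fix $k$, and write $\xi=\xi_{k-1}$, $Q=Q_j$ and $\hat\mu_k=\mu_k\rho_k^{p-2}\le1$. Let $B$ consist of the rows of $A_{i_k}$ of stages $\ge j$. Then $Q\xi_k=Q\xi-\hat\mu_kQB^*B\xi$ and $B\xi-BQ\xi=\DP{\xi}{e_j}Be_j$, where $\|Be_j\|\le C\sigma_j$. Hence
\[
\|Q\xi_k\|^2-\|Q\xi\|^2\le\hat\mu_k\big(\|B\xi\|^2-2\DP{B\xi}{BQ\xi}\big)\le\hat\mu_k\|B\xi-BQ\xi\|^2\le C\sigma_j^2\hat\mu_k\|\xi\|^2 .
\]
With sums over $k_m<k\le k_{m+1}$, H\"older's inequality and \eqref{eq:diss} give
\[
\sum\hat\mu_k\|\xi_{k-1}\|^2\le\|\xi_{k_m}\|\Big(\sum\mu_k\rho_k^p\|\xi_{k-1}\|\Big)^{1-2/p}\Big(\sum\mu_k\|\xi_{k-1}\|\Big)^{2/p}\le C2^{2m/p}\|\xi_{k_m}\|^2 .
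\]
Since $Q\xi_0=0$, the claim follows by summing over $m$ and taking square roots and expectations.
\end{proof}

By itself, \eqref{eq:wave} gives information only while $\sum\omega_m$ is small. To go further we show that $\xi_{k_n}$ stays aligned with $e_n$. Alignment can deteriorate only while the norm is almost constant, and we will see that an almost constant norm forces alignment.

\begin{theorem}\label{thm:example}
For all $n\ge n_0$ we have $M_n\ge\frac34\exp\big(-4C_1\sum_{m=n_0-1}^{n-1}\omega_m\big)$.
\end{theorem}
\begin{proof}
Let $c_0=1/(16p)$ and $\psi_n=(1-c_0)M_n-\E|\Phi_n|$. We claim that $\psi_n\le0$ for all $n\ge n_0-1$. Granting this, $\Psi_n=\E|\Phi_n|-\frac14M_n$ lies in $[M_n/2,M_n]$. Then \eqref{eq:wave} gives $\Psi_{n+1}\ge(1-2C_1\omega_n)\Psi_n$, and the theorem follows from $\Psi_{n_0-1}=3/4$.

To prove the claim, note that $\psi_{n_0-1}=-c_0$ and that \eqref{eq:wave} implies
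\begin{equation}\label{eq:psi}
-c_0M_{m+1}\le\psi_{m+1}\le\psi_m-\tfrac12(M_m-M_{m+1})+C_1\omega_mM_m .
\end{equation}
Suppose that $\bar n$ is the first index with $\psi_{\bar n}>0$. For $m<\bar n$, \eqref{eq:psi} gives $M_{m+1}\ge(1-4c_0)M_m\ge2^{-1/(2p)}M_m$. Thus Lemma \ref{lem:tail} yields
\begin{equation}\label{eq:tail}
\E\|Q_j\xi_{k_m}\|\le C\omega_j^{-1/p^*}2^{(m-j)/p}M_m,\qquad n_0\le m\le\bar n .
\end{equation}
Put
\[
\omega=\omega_{\bar n},\qquad K=\lceil p\log_2(1/\omega)\rceil,\qquad K'=\lfloor\tfrac34\log_2(1/\omega)\rfloor,\qquad n=\bar n-K .
\]
By \eqref{eq:omega}, $K=O(\log\bar n)$. So $\omega_m\asymp\omega$ and $2K<S_m$ whenever $|m-n|\le K+1$. If $n-K<n_0$, summing \eqref{eq:psi} from $n_0-1$ gives $\psi_{\bar n}\le-c_0+CK\omega<0$, which is impossible. Hence $n-K\ge n_0$. Summing \eqref{eq:psi} from $n-K$ and using $\psi_{n-K}\le0<\psi_{\bar n}$, we find $M_{n-K}-M_{n+K}\le CK\omega M_{n-K}$. As $\omega$ is small,
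\[
M_{n-K}\le2M_n,\qquad M_{n-K}-M_{n+K}\le\omega^{1/2}M_n .
\]
Therefore \eqref{eq:good} gives
\begin{equation}\label{eq:Gamma}
\E\|\Gamma\xi_{k_m}\|\le C2^{-m/p}\omega^{1/(2p)}M_n,\qquad n\le m\le n+K' .
\end{equation}
We now estimate all coordinates of $\xi_{k_n}$ other than $u_n$, in five groups.

(a) \emph{Far ahead.} Since $2^{-K/p}\le\omega$, \eqref{eq:tail} gives $\E\|Q_{n+K}\xi_{k_n}\|\le C\omega^{1/p}M_n$.

(b) \emph{The coordinates $u_j$ with $n<j\le n+K$.} In the same way,
\[
\E|\DP{\xi_{k_{n-K}}}{e_j}|\le\E\|Q_n\xi_{k_{n-K}}\|\le C\omega^{1/p}M_n.
\]
By Lemmas \ref{lem:test} and \ref{lem:curves}, for $n-K\le m<n$,
\begin{equation}\label{eq:rest}
\E|\DP{\xi_{k_{m+1}}-\xi_{k_m}}{e_j}|\le C(\omega2^{m-j})^{1/p}M_n .
\end{equation}
Summing over $m$ gives $\E|\DP{\xi_{k_n}}{e_j}|\le C\omega^{1/p}M_n$.

(c) \emph{Far behind.} Let $n\le m\le n+K'$. For $j\le m-K'$, the entry of $\Gamma$ at $u_j$ is $(2^{-j}\omega_j)^{1/p}\ge c2^{-m/p}\omega^{1/(4p)}$. By \eqref{eq:Gamma}, the projection of $\xi_{k_m}$ onto these coordinates has expected norm at most $C\omega^{1/(4p)}M_n$. Taking $m=n$ covers all $j\le n-K'$.

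(d) \emph{The coordinates $u_j$ with $n-K'<j<n$.} By (c), $\E|\DP{\xi_{k_{j+K'}}}{e_j}|\le C\omega^{1/(4p)}M_n$. For $n\le m<j+K'$, the cost in Lemma \ref{lem:curves} is at most $C\omega2^{m-j}\le C\omega^{1/4}\le1$, so \eqref{eq:rest} holds again. Summing over $m$ gives $\E|\DP{\xi_{k_n}}{e_j}|\le C\omega^{1/(4p)}M_n$.

(e) \emph{Auxiliary coordinates of stages $j<n+K$.} In the orthonormal basis, their entries in $\Gamma$ are $\sigma_j\kappa_j\m_a^{-1/2}\ge2^{-j/p}/\kappa_j\ge2^{-n/p}$. By \eqref{eq:Gamma}, the projection of $\xi_{k_n}$ onto them has expected norm at most $C\omega^{1/(2p)}M_n$.

Together these give
\[
M_n-\E|\Phi_n|\le\E\|\xi_{k_n}-\Phi_ne_n\|\le CK\omega^{1/(4p)}M_n\le\tfrac12c_0M_n .
\]
Thus $\psi_n\le-\frac12c_0M_n$. Summing \eqref{eq:psi} from $n$ gives $\psi_{\bar n}\le(-\frac12c_0+CK\omega)M_n<0$, a contradiction.
\end{proof}

\subsection{Lower bounds in Banach spaces}

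Let $A_i:\HH\to\HH'$ act between Hilbert spaces, and let $U:\HH\to\X^*$ and $V:\HH'\to\Y$ satisfy \eqref{eq:embed}. Consider SGD for
\begin{equation}\label{eq:transfer}
\widetilde A_i=VA_iU^*:\X\to\Y,\qquad y_i=0,\qquad\J_p^\X(x_0)=U\xi_0 .
\end{equation}
Then $\|\widetilde A_i\|\le\|A_i\|$ and $x^\dagger=0$. Moreover, $\J_p^\X(x_k)=U\tilde\xi_k$, where $\tilde\xi_0=\xi_0$ and
\[
\tilde\xi_k=\tilde\xi_{k-1}-\mu_kA_{i_k}^*V^*\jmath_p^\Y\big(VA_{i_k}U^*\J_{p^*}^{\X^*}(U\tilde\xi_{k-1})\big),\qquad\B(x_k,x^\dagger)=\tfrac1{p^*}\|U\tilde\xi_k\|^{p^*}.
\]
By Lemma \ref{lem:embed} and induction, $\tilde\xi_k$ equals the iterate $\xi_k$ of \eqref{eq:hilbert} if $\eta=0$. For fixed $k$ and fixed indices, it tends to $\xi_k$ as $\eta\to0$. Finally, if $\xi_0=A_1^*w$, then the Hahn--Banach theorem gives $U\xi_0=\widetilde A_1^*\tilde w$ with $\|\tilde w\|\le\|w\|/(1-\eta)$.

\begin{theorem}\label{thm:main}
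Let $N\ge3$, and let $\X$ and $\Y$ be infinite-dimensional. Then for all $k\ge1$
\[
c\,e^{-C\Sigma_k}\le\R_k(0)\le C\,e^{-c\Sigma_k}.
\]
The lower bound holds already for independent indices.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, let $n$ be the least integer $\ge n_*$ with $t_k\le2^{n-1}$, and let $\Omega=\sum_{m\le n}\omega_m$. By \eqref{eq:dyadic} and \eqref{eq:omega}, $\Omega\le C(1+\Sigma_k)$. Let $n_0$ be the least integer $\ge n_*$ with $\omega_{n_0}\le\omega_*$, or $\infty$ if there is none. Then $\min\{n,n_0\}\le n_*+\Omega/\omega_*$.

If $n_0>n$, take $\HH=\HH'=\mathbb R$ and $A_i=\xi_0=\sigma:=\min\{L,2^{-n/p}\}$. The source condition holds, and $\xi_k\ge(1-\sigma^pt_k)\sigma\ge\sigma/2\ge ce^{-C\Omega}$. We conclude by \eqref{eq:transfer} with isometries $U$ and $V$.

If $n_0\le n$, take the example of Section \ref{sec:example} and multiply $\xi_0$ by $\frac12\sigma_{n_0}\omega_{n_0}\ge2^{-n_0}$. Thanks to the damping row of $u_{n_0}$, we now have $\xi_0=A_1^*w$ with $\|w\|=1/2$. Since \eqref{eq:hilbert} is homogeneous and $k\le k_n$, Theorem \ref{thm:example} gives $\E\|\xi_k\|\ge ce^{-C\Omega}$.

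There are finitely many paths $(i_1,\dots,i_k)$, and along each of them $\xi_k$ depends continuously on the operators. So we may discard the rows of all sufficiently late stages, at the price of a factor $1/2$ in this bound. The problem is then finite-dimensional. By Dvoretzky's theorem we can apply \eqref{eq:transfer} with arbitrarily small $\eta$, and Jensen's inequality finishes the proof.
\end{proof}

If $\X^*$ and $\Y$ contain $\ell^2$ isometrically, no truncation is needed. This covers infinite-dimensional Hilbert spaces, and $\X=L^r(0,1)$, $\Y=L^s(0,1)$ with $1<r<\infty$, $1\le s<\infty$ and $p\ge\max\{2,r\}$. We then obtain an exact criterion for convergence under the range condition of \cite{JK},
\begin{equation}\label{eq:range}
\J_p^\X(x_0)\in\overline{\operatorname{range}(A_1^*)+\dots+\operatorname{range}(A_N^*)} .
\end{equation}

\begin{theorem}\label{thm:div}
Let $\delta=0$.
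\begin{enumerate}
\item[{\rm(i)}] If $\Sigma_k\to\infty$ and \eqref{eq:range} holds, then $\B(x_k,x^\dagger)\to0$ almost surely and in expectation.
\item[{\rm(ii)}] Let $(\Sigma_k)$ be bounded, let $N\ge3$, and let $\X^*$ and $\Y$ contain $\ell^2$ isometrically. For every $\eta\in(0,1)$ there are compact operators $A_i$ with a common null space, independent indices satisfying \eqref{eq:floor}, and a unit vector $x_0$ satisfying \eqref{eq:range} with the following property. For the data $y_i=0$, with probability at least $1-\eta$, the sequence $(x_k)$ does not converge and $\|x_k-x^\dagger\|\ge1-\eta$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The element $\J_p^\X(x^\dagger)$ also lies in the closure in \eqref{eq:range} \cite[Lemma 3.3]{SKHK}. So $\|h\|$ in Theorem \ref{thm:upper} can be taken arbitrarily small, which gives convergence in expectation. By \eqref{eq:desc}, $\B(x_k,x^\dagger)$ is non-increasing, and hence it also tends to $0$ almost surely.

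(ii) By \eqref{eq:dyadic} and \eqref{eq:omega}, $\Omega=\sum_{n\ge n_0-1}\omega_n$ tends to $0$ as $n_0\to\infty$. Take the example of Section \ref{sec:example} with $n_0$ large, and apply the first bound of Lemma \ref{lem:test} to the curves used for \eqref{eq:wave}. Since $\sum_n(M_n-M_{n+1})\le1$, H\"older's inequality gives $\E\sum_n|\Phi_{n+1}-\Phi_n|\le C\Omega^{1/p}\le\eta^2$. Thus $\inf_n\DP{\xi_{k_n}}{e_n}\ge1-\eta$ with probability at least $1-\eta$. On this event $(\xi_k)$ does not converge, because $(e_n)$ is orthonormal, and $\|\xi_k\|\ge1-\eta$ for all $k$, because the norms are non-increasing. Now use \eqref{eq:transfer} with isometries. Then $\|x_k\|=\|\xi_k\|^{p^*-1}\ge1-\eta$, and $U^*x_k=\|\xi_k\|^{p^*-2}\xi_k$ does not converge. All the operators $\widetilde A_i$ have the null space of $U^*$.
\end{proof}

\begin{remark}
Let $\mu_k=k^{-\beta}$ with $0\le\beta<1$, and $\eps_k=N^{-1}(\log(e+k))^{-\theta}$ with $\theta\ge0$. Then $\Sigma_k$ has order $(\log k)^{1-\theta/p}$ for $\theta<p$ and order $\log\log k$ for $\theta=p$, and it is bounded for $\theta>p$. This threshold is caused by ill-posedness. Indeed, if the sum of ranges in \eqref{eq:range} is closed, then \eqref{eq:breg} bounds $\Delta_{k-1}$ by a fixed multiple of $R_k$. Since $\E\sum_k\mu_k\eps_kR_k^p<\infty$ by \eqref{eq:desc}, the condition $\sum_k\mu_k\eps_k=\infty$ then suffices.
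\end{remark}

\section{Regularising property}\label{sec:reg}

We now let $\delta>0$ and write $x_k^\delta$ for the iterates. The same quantity $\Sigma_k$ decides whether SGD is regularising.

\begin{theorem}\label{thm:reg}
Let $\Sigma_k\to\infty$ and let \eqref{eq:range} hold. If $k(\delta)\to\infty$ and $\delta^pt_{k(\delta)}\to0$ as $\delta\searrow0$, then $\E[\B(x^\delta_{k(\delta)},x^\dagger)]\to0$. For the problem in Theorem \ref{thm:div}{\rm(ii)}, no stopping rule achieves this convergence.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, the upper limit is at most $C\|h\|^{p^*}$, and $\|h\|$ can be taken arbitrarily small. For the second claim take $y_i^\delta=y_i$.
\end{proof}

The stopping condition is that of \cite[Theorem 4.3]{JK}. Since the noisy iterates are never compared with the exact ones, uniform smoothness of $\X$ and $\Y$ is not needed. Finally, we determine the rate for a constant floor.

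\begin{theorem}\label{thm:noise}
Let $N\ge3$, let $\X$ and $\Y$ be infinite-dimensional, and let $\eps_k=\eps\in(0,1/N]$ for all $k$. Then for $0<\delta\le\min\{L,1/2\}$
\[
c\,\delta^{C\eps^{1/p}}\le\inf_{k\ge1}\R_k(\delta)\le C\,\delta^{c\eps^{1/p}} .
\]
\end{theorem}
\begin{proof}
Here $\Sigma_k\asymp\eps^{1/p}\log(1+t_k)$. The upper bound follows from Theorem \ref{thm:upper} with $t_k\in[\delta^{-1},\delta^{-1}+1]$. If $t_k\le\delta^{-p}$, the lower bound follows from Theorem \ref{thm:main} and $\R_k(\delta)\ge\R_k(0)$.

If $t_k>\delta^{-p}$, consider the scalar problem with $A_i=y_i^\delta=\delta$ and $x_0=x^\dagger=0$, embedded isometrically as in \eqref{eq:transfer}. Its iterates satisfy $x_j^{p-1}=x_{j-1}^{p-1}+\mu_j\delta^p(1-x_{j-1})^{p-1}$. They increase and stay in $[0,1]$, because $(1-x)^{p-1}\le1-x^{p-1}$ there. Hence $x_k^{p-1}\ge\delta^pt_k(1-x_k)^{p-1}$, which gives $x_k\ge1/2$ and $\R_k(\delta)\ge c$.
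\end{proof}

\begin{remark}
For $p=2$ in Hilbert spaces, a translation turns our examples into problems with $x_0=0$ and $x^\dagger\in\operatorname{range}(A_1^*)$. Thus the rate $O(\delta)$ of \cite{JLZ} does not extend to independent indices whose probabilities are merely bounded below by a small constant $\eps$. The best possible exponent has order $\sqrt\eps$.
\end{remark}

\begin{remark}
Three points remain open. We have not matched the constants $c$ and $C$ in the exponents. For $N=2$ the upper bounds hold, but we do not know whether they are sharp. For spaces such as $\X=\ell^r$ with $r\ne2$, Theorem \ref{thm:main} shows that the worst-case error does not tend to zero when $(\Sigma_k)$ is bounded, but the problem that it provides depends on $k$.
\end{remark}

\appendix
\section{Technical results and proofs}

\subsection{Proof of Lemma \ref{lem:curves}}

Write $S=S_n$, $\kappa=\kappa_n$ and $\omega=\omega_n$. Only the stages $m\ge n_0$ with $j-1\le m\le j'$ are involved, and all auxiliary coordinates of other stages are kept at zero. For the stages involved we have $|m-n|\le S$, $\kappa_m\asymp\kappa$, $\omega_m\asymp\omega$ and $\sigma_m\asymp\sigma_j$. Together they have $O(S)$ rows and coordinates. Since $\omega\ge n^{-2}$ and $n$ is large, $S\kappa\le\omega^p$.

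\emph{Step 1: a step function that almost solves the preferred block.} Let $z(t)=e_j$ before $T_n$ and $z(t)=e_{j'}$ after $T_n$. If $j\ne n$, then on $T_n$ the main coordinates of $z$ are those of $e_j$, and all $\zeta$-coordinates vanish. If $j=n$, then on a segment with left endpoint $t'$ we put
\[
(u_n,u_{n+1})=\gamma(t'),\qquad\zeta_{n,s}=-\sum_{s'\le s}4^{-s'}\,b_{s'}\cdot\gamma(t'),\quad1\le s<S,
\]
and let all other main and $\zeta$-coordinates vanish. By \eqref{eq:digits} and $\gamma\cdot\gamma^\perp=0$, we have $|\zeta_{n,s}|\le C4^{-s}$. In both cases, therefore, $|\ell_g(z)|\le C2^{-s}$ for every gate $g=(m,s,b)$.

Let $\bar g=(n,s,b_s)$ be the current gate. If $j\ne n$, then $\ell_{\bar g}(z)=0$, because $j\notin\{n,n+1\}$. If $j=n$, then $\ell_{\bar g}(z)=0$ for $s<S$, and $|\ell_{\bar g}(z)|\le Cc_S4^{-S}\le C\kappa$ for $s=S$. The remaining coordinates are defined on $T_n$ by
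\[
(\alpha_g,\beta_g)=\begin{cases}(0,0),&\text{if }g=\bar g,\\ \ell_g(z)\,(\mathbf 1_{\iota=1},\,0),&\text{if }\tau_{\bar g}\ge\kappa^{-6}\tau_g,\\ \ell_g(z)\,(\mathbf 1_{\iota\ne3},\,\mathbf 1_{\iota\ne3}),&\text{otherwise.}\end{cases}
\]
Checking the three values of $\iota$ shows that $f_{\iota,g}(z)=0$ for $g\ne\bar g$, while $|f_{\iota,\bar g}(z)|\le C\kappa$. Outside $T_n$ we have $\iota=3$ and $f_{3,g}(z)=0$. The damping rows contribute at most $C\sigma_j(\omega+S\kappa)$. Hence, at all times and with $g=(m,s,b)$,
\begin{equation}\label{eq:z}
\|A_{\iota}z\|\le C\sigma_j\omega,\qquad|\zeta_{m,s}|\le C4^{-s},\qquad|\alpha_g|+|\beta_g|\le C2^{-s}.
\end{equation}

We claim that each auxiliary coordinate $z_a$ has at most $C2^n\kappa^6/\theta_a$ jumps. For $\zeta_{n,s}$ this bound is $C\kappa^{-2}$, and jumps occur only at the ends of segments. Now consider $\alpha_g$ and $\beta_g$ inside a slot. In the second case above, $\beta_g$ is constant and $\alpha_g$ jumps at most twice per time $\tau_{\bar g}\ge\kappa^{-6}\tau_g$. In the third case, both jump at most twice per time $\tau'_{\bar g}$, and $\tau'_{\bar g}\ge\kappa^{-6}\tau_g'\ge\kappa^{-6}\tau_g$ by \eqref{eq:sep}. The ends of slots add at most $S\kappa^{-8}$ jumps. This is less than $2^n\kappa^6/\tau_g'$, because $S=o(\nu_n)$. The claim follows.

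\emph{Step 2: the driving force.} We define a time-dependent linear form $F$, with coefficients $F_a$. If $j=n$ and $t\in T_n$, let
\[
F=\pi2^{-n}\cdot\begin{cases}4f_{\iota,\bar g},&\text{if }\iota\in\{1,2\},\\2f_{3,\bar g},&\text{if }\iota=3.\end{cases}
\]
Otherwise let $F=0$. Blocks $1$, $2$ and $3$ occupy the fractions $\frac14$, $\frac14$ and $\frac12$ of each interval of length $\tau'_{\bar g}$ in a slot. So the mean of $F$ over such an interval is $\pi2^{-n}(f_{1,\bar g}+f_{2,\bar g}+f_{3,\bar g})=\pi2^{-n}\ell_{\bar g}$. Over a cycle the $\zeta$-terms telescope, and the mean is
\[
\overline F=\pi2^{-n}\sum_{s\le S}4^{-s}\,b_s\cdot(u_n,u_{n+1}).
\]
The coefficient of $\alpha_{\bar g}$ vanishes when $\iota=3$, and it has mean zero over each alternation of length $\tau_{\bar g}$. Thus, for each auxiliary coordinate $a$, the support of $F_a$ is covered by disjoint intervals of length $\theta_a$ on which $F_a$ has mean zero. Since $|F_a|\le C2^{-n}\kappa^{-1}$, we obtain
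\begin{equation}\label{eq:ripple}
\Big|\m_a^{-1}\int_{2^n}^tF_a\Big|\le C\kappa^2,
\end{equation}
and this integral vanishes for $t\notin T_n$.

\emph{Step 3: the curve.} For an auxiliary coordinate $a$, extend $z_a$ by zero to the real line, let $h_a=\kappa^{-5}\theta_a$, and put
\[
v_a(t)=\frac1{h_a}\int_{t-h_a}^tz_a+\frac1{\m_a}\int_{2^n}^tF_a .
\]
The main coordinates of $v$ are those of $z$, except that for $j=n$ and $t\in T_n$
\[
(v_{u_n},v_{u_{n+1}})(t)=\gamma(t)+\int_{2^n}^t\big(F_{u_n}-\overline F_{u_n},\,F_{u_{n+1}}-\overline F_{u_{n+1}}\big).
\]
The last integral is $O(\kappa^8)$ and vanishes at the end of each cycle. Moreover, $h_a\le2^n\kappa^3$ whenever $z_a$ is not identically zero. So $v$ is Lipschitz and equals $e_j$ and $e_{j'}$ on the required intervals.

For auxiliary coordinates we have $\m_a/h_a\le C2^{-j}\kappa^2$. By \eqref{eq:digits}, the coefficients of $\overline F$ differ from $\dot\gamma=\pi2^{-n}\gamma^\perp$ by at most $C2^{-n}\kappa^2$. Hence
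\[
|\m_a\dot v_a-F_a|\le C2^{-j}\kappa^2
\]
for each of the $O(S)$ coordinates involved. The linear form $\DP{\dot v}{\cdot}$ has the coefficients $\m_a\dot v_a$. It is therefore the sum of $F$, which is a multiple of one row of $A_\iota$, and a combination of damping rows, which belong to every block. This gives $\dot v=A_\iota^*\lambda$ with
\begin{equation}\label{eq:lambda}
\|\lambda\|\le C2^{-j}\sigma_j^{-1}(1+S\kappa+\kappa^2/\omega)\le C2^{-j}\sigma_j^{-1}.
\end{equation}

\emph{Step 4: the cost.} Each row involved has at most five non-zero coefficients, all bounded by $C\sigma_j/\kappa$. So changing the coordinates involved by $O(\kappa^2)$ changes $A_iv$ by at most $C\sigma_jS\kappa$. The moving averages inherit the coordinate bounds in \eqref{eq:z}, under which the form $f_{i,g}$ with $g=(m,s,b)$ is $O(2^{-s})$. Summing over $s$ and using \eqref{eq:ripple}, we get $\|A_iv\|\le C\sigma_j$ for all $i$ and all times.

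The moving average of $z_a$ equals $z_a$, except within time $h_a$ after a jump. By Step 1, these exceptional times have total measure at most $CS\kappa2^n\le C\omega^p2^n$. At all other times the coordinates of $v$ and $z$ differ by $O(\kappa^2)$, so that $\|A_\iota v\|\le C\sigma_j\omega$ by \eqref{eq:z}. Finally, $\eps(t)\le q_{n-1}^p\le C\omega^p$ on the whole interval. With \eqref{eq:lambda} and $\sigma_j^p=2^{-j}\omega_j^{1-p}$, the cost is at most
\[
C2^n\big(\sigma_j^p\omega^p+(2^j\sigma_j)^{-p^*}\big)\le C\omega2^{n-j}.
\]
This completes the proof.\qed

\end{document}
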